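# An Extrapolated Gauss-Newton Based BFGS Method for Nonsmooth Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima proved global and superlinear convergence of a Gauss-Newton based BFGS method for equations $g(x)=0$ whose Jacobian is continuous, symmetric, bounded, uniformly nonsingular, and Hölder continuous at the solution. We obtain both conclusions for a method of the same type without assuming that a Jacobian exists, even at the solution. The method sees $g$ only through at most eight values per iteration. It converges globally if $g$ is a Lipschitz gradient mapping that is one-to-one on a bounded level set of $\|g\|$. Suppose also that $g$ has a Lipschitz inverse near the solution and agrees there with its directional derivative to order $1+\alpha$ for some $\alpha>0$. Then, with updates along the coordinate directions, the convergence is Q-superlinear for almost every choice of a unit vector that is a parameter of the method. If the directional derivative merely exists, a modified method converges R-superlinearly for almost every such choice. If its existence is dropped too, no deterministic method can guarantee superlinear convergence.

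**Key words:** BFGS method, symmetric equations, nonsmooth equations, extrapolation, superlinear convergence

## 1 Introduction

Li and Fukushima [9] showed that an equation $g(x)=0$ with a symmetric, uniformly nonsingular Jacobian can be solved globally and superlinearly by a BFGS method that uses only values of $g$. A norm descent version followed in [4]. Explicit superlinear rates are now available locally for related methods [10], [11], and globally for strongly monotone equations [6]. All of these results concern smooth mappings. Recently Su, Zhang and Zhao [20], [21] removed the modulus of continuity of the Jacobian from the global analysis. They proved dimension-free linear convergence of first-order methods under uniform nondegeneracy.

Smoothness is harder to remove from the superlinear analysis. The general results for nonsmooth quasi-Newton methods in [5], [15] retain differentiability at the solution. Other results use a description of $g$ by smooth pieces or as a composition, or treat a single unknown [8], [14], [22]. The generalized Newton method [16] needs generalized Jacobians and semismoothness. Without semismoothness it can cycle even for a bi-Lipschitz function on the line that is differentiable at its zero [7]. We know of no earlier quasi-Newton method in several variables that uses only values of $g$ and is proved to converge superlinearly at a solution where $g$ is not differentiable.

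Our aim is to give such a method for symmetric equations. It evaluates $g$ at two points displaced from the iterate along a fixed direction $d$, and extrapolates back. If $g$ is bi-Lipschitz near the solution and directionally differentiable there, then for almost every $d$ and suitable displacements the extrapolated residual is asymptotically linear in the error. A single BFGS matrix can therefore model it. The extrapolation is Richardson's classical device, and differentiating a directional derivative is familiar from lexicographic differentiation [13]. For globalization we use the alternating descent-ascent iteration of [21], which also appears for linear problems in [19].

Section 2 describes the algorithm. Section 3 proves global convergence for Lipschitz gradient mappings that are one-to-one on a bounded level set. It then proves superlinear convergence, for almost every $d$, under a local lower Lipschitz bound and a directional expansion of order $1+\alpha$. Section 4 dispenses with the order of the expansion and discusses the hypotheses.

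## 2 Algorithm and Its Properties

Let $g:R^n\to R^n$ be continuous. We study the equation

$$g(x)=0 \tag{2.1}$$

when $g$ is the gradient of a function $f$, which is never evaluated. For a smooth $g$ on an open convex set, this is the same as symmetry of the Jacobian. Norms are Euclidean or spectral, and $g_k=g(x_k)$.

We first explain the idea informally. In [9], the matrix $B_k$ models $\nabla g(x^*)^2$, where $x^*$ is the solution, and products with the Jacobian are replaced by differences. If $g$ has a kink at $x^*$, we only have $g(x^*+h)\approx G(h)$ with $G$ positively homogeneous, and there is no single matrix to model. Suppose, however, that $G$ has a Jacobian $A$ at some unit vector $d$. If $t$ is small, but large compared with $\|x-x^*\|$, then

$$g(x+td)\approx G(td+x-x^*)\approx tG(d)+A(x-x^*).$$

The unknown vector $G(d)$ cancels in

$$2g(x+td)-g(x+2td)\approx A(x-x^*),$$

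whatever the direction of $x-x^*$. Differences of $g$ near $x+td$ approximate products with the same matrix $A$. Lemma 3.2 makes these statements precise.

For a point $z_k$ and a length $h_k>0$, define $\Delta_k(0)=0$ and

$$\Delta_k(v)=\frac{\|v\|}{h_k}\Big[g\Big(z_k+h_k\frac{v}{\|v\|}\Big)-g(z_k)\Big],\qquad v\ne0. \tag{2.2}$$

**Algorithm 1**

**Step 0.** Choose $x_0\in R^n$, a symmetric positive definite $B_0$, a unit vector $d$, and constants $\gamma_0>0$ and $q\in(0,1/3]$. Set $\bar x_0=x_0$, $\sigma_0=0$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put

$$r_k=\|g(\bar x_k)\|,\quad \ell_k=\ln(r_0/r_k),\quad T_k=\exp(\sqrt{\ell_k}),\quad h_k=\gamma_0\|g_k\|,$$

$$z_k=x_k+T_kh_kd,\qquad c_k=2g(z_k)-g(x_k+2T_kh_kd),$$

and compute $p_k$ from

$$B_kp_k+\Delta_k(c_k)=0. \tag{2.3}$$

**Step 2.** If $\|g(x_k+p_k)\|\le r_k/2$, set $x_{k+1}=x_k+p_k$ and $\gamma_{k+1}=\gamma_k$, and go to Step 4.

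**Step 3.** Put

$$w_k=x_k+\gamma_kg_k,\qquad \hat x=w_k-\gamma_kg(w_k),\qquad \hat\sigma=\sigma_k+\|g(w_k)-g_k\|^2.$$

If

$$\hat\sigma\le2r_k^2\quad\text{and}\quad\max\{\|g(w_k)\|,\|g(\hat x)\|\}\le(1+3q)r_k, \tag{2.4}$$

set $(x_{k+1},\gamma_{k+1},\sigma_{k+1})=(\hat x,\gamma_k,\hat\sigma)$. Otherwise make a *restart*: set $(x_{k+1},\gamma_{k+1},\sigma_{k+1})=(\bar x_k,\gamma_k/2,0)$.

**Step 4.** If $\|g_{k+1}\|\le r_k/2$, call the iteration a *success* and set $\bar x_{k+1}=x_{k+1}$ and $\sigma_{k+1}=0$. Otherwise set $\bar x_{k+1}=\bar x_k$.

**Step 5.** Choose $s_k$ by one of the following rules, fixed throughout the run.

- Rule (C): $s_k$ runs cyclically through the coordinate vectors $u_1,\dots,u_n$.
- Rule (S): $s_k=p_k$.

Put $y_k=\Delta_k(\Delta_k(s_k))$. If $y_k^Ts_k\le0$, keep $B_{k+1}=B_k$. Otherwise set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.5}$$

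**Step 6.** Increase $k$ by one and return to Step 1.

**Remark.** (1) Every $B_k$ is positive definite, so (2.3) is solvable. An iteration needs at most six new values of $g$, and two more if Step 3 is executed. It costs $O(n^2)$ operations when $B_k^{-1}$ is stored. No constant of the problem has to be known.

(2) Rule (S) updates along the search direction, as in [9]. Updates along directions unrelated to the step are used in [3], [10], [11].

(3) We consider only runs that do not stop. The sequence $\{r_k\}$ is then positive and nonincreasing, and

$$r_k/2<\|g_k\|\le(1+3q)r_k\le2r_k. \tag{2.6}$$

By (2.6), all iterates lie in the closed set

$$\Omega=\{x\mid\|g(x)\|\le(1+3q)\|g_0\|\}.$$

**Assumption A.** (i) On an open convex set $\Omega_1\supset\Omega$, we have $g=\nabla f$, and $g$ is Lipschitz continuous with constant $M$.

(ii) $\Omega$ is bounded, and $g$ is one-to-one on $\Omega$.

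**Remark.** For small $q$, Assumption A follows from the hypotheses of [9, Section 3]. Among these we count the inequality $m\|x-y\|\le\|g(x)-g(y)\|$ on $\Omega_1$, which is part of (2.20) there. It is presented in [9] as a consequence of uniform nonsingularity. This is correct for $\Omega_1=R^n$, by Hadamard's theorem, but not for every convex $\Omega_1$. Indeed, the gradient of $e^a\cos b-a$ has a uniformly nonsingular Jacobian on the strip $|a|<1$ and infinitely many zeros there.

Assumption A also allows singular Jacobians. It holds for $g(x)=x^3+1$, although $x=0$ is a stationary point of $\|g\|^2$ that is not a solution.

**Lemma 2.1** *Let Assumption A(i) hold. If $t\ge0$ and $\|g(x)\|+Mt\le(1+3q)\|g_0\|$, then the closed ball with center $x$ and radius $t$ lies in $\Omega$.*

**Proof** Take a segment of length $t$ starting at $x$, and consider its longest initial piece contained in $\Omega$. This piece is closed. If it were not the whole segment, a slightly longer piece would lie in the open set $\Omega_1$. On that piece $\|g\|\le\|g(x)\|+Mt$, so it would lie in $\Omega$, a contradiction. □

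The next lemma is an energy estimate for the alternating iteration of [21]. We prove it because we need it on a level set and without a nondegeneracy constant.

**Lemma 2.2** *Let Assumption A(i) hold, let $0<\gamma\le q/M$, and let $r=\|g(\zeta_0)\|\le\|g_0\|$. Define $v_j=g(\zeta_j)$ and $\zeta_{j+1}=\zeta_j+(-1)^j\gamma v_j$. Then $\|v_j\|\le(1+3q)r$ for all $j$, and*

$$\sum_{j=0}^\infty\|v_{j+1}-v_j\|^2\le2r^2.$$

**Proof** Put $\mu=\sqrt{(1+q)/(1-q)}$. Then $\mu^2\le2$. Also $(1+q)\mu\le1+3q$, since this inequality is equivalent to $5q^2\le1$.

Suppose that $\|v_j\|\le\mu r$. By Lemma 2.1, the ball with center $\zeta_j$ and radius $\gamma\|v_j\|$ lies in $\Omega$. It contains $\zeta_{j+1}$. It also contains $\zeta_{j+2}$, because

$$\zeta_{j+2}-\zeta_j=(-1)^j\gamma(v_j-v_{j+1}),\qquad\|v_j-v_{j+1}\|\le q\|v_j\|.$$

For $i=j,j+1$ we may therefore define

$$V_i=\frac2\gamma(-1)^i[f(\zeta_{i+1})-f(\zeta_i)]-\|v_i\|^2.$$

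On $\Omega_1$ we have $|f(y)-f(x)-g(x)^T(y-x)|\le\frac M2\|y-x\|^2$. Applied to $\zeta_i,\zeta_{i+1}$, this gives

$$(1-q)\|v_i\|^2\le V_i\le(1+q)\|v_i\|^2. \tag{2.7}$$

Applied to $\zeta_j,\zeta_{j+2}$, it gives

$$\begin{aligned}
V_j-V_{j+1}&=\frac2\gamma(-1)^j[f(\zeta_{j+2})-f(\zeta_j)]-\|v_j\|^2+\|v_{j+1}\|^2\\
&\ge2v_j^T(v_j-v_{j+1})-q\|v_j-v_{j+1}\|^2-\|v_j\|^2+\|v_{j+1}\|^2\\
&=(1-q)\|v_j-v_{j+1}\|^2.
\end{aligned}\tag{2.8}$$

Thus, if $\|v_i\|\le\mu r$ for all $i\le j$, then $(1-q)\|v_{j+1}\|^2\le V_{j+1}\le V_0\le(1+q)r^2$. By induction, $\|v_j\|\le\mu r$ for every $j$. Summing (2.8) and using (2.7) bounds the series by $\mu^2r^2$. □

The successes and restarts divide a run into *cycles*. A cycle begins at $k=0$ or just after a success or restart, and ends with the next success or restart. Within a cycle, $r_k$ and $\gamma_k$ are constant. Every iteration that does not end its cycle executes Step 3 and satisfies (2.4).

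Let $F$ be the least nonnegative integer with $2^{-F}\gamma_0\le q/M$, and put $\gamma_*=2^{-F}\gamma_0$.

**Lemma 2.3** *Under Assumption A(i), there are at most $F$ restarts, and $\gamma_k\ge\gamma_*$ for all $k$.*

**Proof** A cycle starts from $x_k=\bar x_k$ with $\sigma_k=0$. The points computed in Step 3 during the cycle are the points $\zeta_1,\zeta_2,\dots$ of Lemma 2.2, with $\zeta_0=\bar x_k$. If $\gamma_k\le q/M$, that lemma shows that (2.4) cannot fail. □

## 3 Global and Superlinear Convergence

We begin with global convergence. The proof does not depend on how $p_k$ is computed.

**Theorem 3.1** *Let Assumption A hold.*

*(i) Equation (2.1) has exactly one solution $x^*$, and $x_k\to x^*$ and $r_k\to0$.*

*(ii) If also $\|g(x)-g(y)\|\ge m\|x-y\|$ on $\Omega$ for some $m>0$, then*

$$\|g_k\|\le2^{F+1-\lfloor k/N\rfloor}\|g_0\|,\qquad N=\lfloor8/(m\gamma_*)^2\rfloor+1.$$

**Proof** (i) Suppose that some cycle is infinite, with $r_k=r$ throughout. By (2.4), $w_k\in\Omega$ and $g(w_k)-g_k\to0$. By (2.6), $\|w_k-x_k\|\ge\gamma_*r/2$. Since $\Omega$ is compact, a subsequence of $(x_k,w_k)$ converges to a pair of distinct points of $\Omega$ with the same image under $g$. This contradicts Assumption A(ii).

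All cycles are therefore finite, and Lemma 2.3 shows that there are infinitely many successes. Hence $r_k\to0$ and $g_k\to0$. Every accumulation point of the bounded sequence $\{x_k\}$ is a solution. All solutions lie in $\Omega$, so there is only one.

(ii) Each iteration that does not end its cycle increases $\sigma_k$ by more than $(m\gamma_*r_k/2)^2$, while $\sigma_k$ stays at most $2r_k^2$. So a cycle has at most $N$ iterations. The first $k$ iterations then contain at least $\lfloor k/N\rfloor-F$ successes, and (2.6) gives the bound. □

If $\gamma_0\ge q/M$, then $N\le32M^2/(qm)^2+1$. Dimension-free linear rates of this kind are due to [20], [21]. Part (ii) shows that the quasi-Newton steps preserve such a rate.

For superlinear convergence, we replace the Hölder condition on the Jacobian used in [9] by the following.

**Assumption B.** (i) There is $m>0$ such that $\|g(x)-g(y)\|\ge m\|x-y\|$ for all $x,y$ near $x^*$.

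(ii) The directional derivative $G(h)=\lim_{\tau\downarrow0}g(x^*+\tau h)/\tau$ exists for every $h\in R^n$.

(iii) For some $\alpha>0$, we have $\|g(x^*+h)-G(h)\|=O(\|h\|^{1+\alpha})$ as $h\to0$.

We call the unit vector $d$ *admissible* if $G$ is differentiable at $d$. In that case $A$ denotes the Jacobian of $G$ at $d$. Put

$$\omega(t)=\sup_{0<\|h\|\le t}\frac{\|g(x^*+h)-G(h)\|}{\|h\|},\qquad
\nu(t)=\sup_{0<\|w\|\le t}\frac{\|G(d+w)-G(d)-Aw\|}{\|w\|}.$$

Both functions are nondecreasing, and $\nu(t)\to0$ as $t\downarrow0$ for admissible $d$.

**Lemma 3.1** *Let Assumptions A, B(i) and B(ii) hold. Then $\omega(t)\to0$ as $t\downarrow0$, and almost every unit vector is admissible. For admissible $d$, the matrix $A$ is symmetric and*

$$m\|v\|\le\|Av\|\le M\|v\|,\qquad v\in R^n. \tag{3.1}$$

**Proof** Put $g_\tau(h)=g(x^*+\tau h)/\tau$. On any fixed ball and for small $\tau$, the mapping $g_\tau$ is a gradient and satisfies

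$$m\|h-h'\|\le\|g_\tau(h)-g_\tau(h')\|\le M\|h-h'\|.$$

Because of the common Lipschitz constant, $g_\tau\to G$ uniformly on compact sets. Since $G$ is positively homogeneous, this gives $\omega(t)\to0$. Moreover, $G$ inherits the two-sided bound.

By Rademacher's theorem, $G$ is differentiable almost everywhere in $R^n$. Its set of differentiability points is invariant under positive scaling, so it has full measure on the unit sphere.

For admissible $d$, the mapping $w\mapsto Aw$ is the locally uniform limit of $[G(d+\tau w)-G(d)]/\tau$. This proves (3.1). Finally, the vanishing of integrals along closed polygons passes through the two limits, from $g_\tau$ to $G$ and from $G$ to $w\mapsto Aw$. A linear field with this property has a symmetric matrix. □

Write $e_k=x_k-x^*$. For large $k$ we have

$$m\|e_k\|\le\|g_k\|\le M\|e_k\|. \tag{3.2}$$

Define

$$\Lambda=1+\frac1{\gamma_0m},\qquad\eta_k=\nu(\Lambda/T_k)+T_k\,\omega(3\Lambda T_kh_k). \tag{3.3}$$

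The following lemma is the main step. Its proof uses no property of $T_k$ other than $T_k\ge1$.

**Lemma 3.2** *Let Assumptions A, B(i) and B(ii) hold, and let $d$ be admissible. There is a constant $C_1$, depending only on $m$, $M$ and $\gamma_0$, such that for all large $k$ with $\eta_k\le1$,*

$$\|\Delta_k(c_k)-A^2e_k\|\le C_1\eta_k\|e_k\|,\qquad\|y_k-A^2s_k\|\le C_1\eta_k\|s_k\|. \tag{3.4}$$

**Proof** Let $t\in\{T_kh_k,2T_kh_k\}$ and $\|w\|\le\Lambda h_k$. Then

$$\|w/t\|\le\Lambda/T_k,\qquad\|td+w\|\le3\Lambda T_kh_k.$$

Since $G(td+w)=tG(d+w/t)$, the definitions of $\omega$ and $\nu$ give

$$\begin{aligned}
\|g(x^*+td+w)-tG(d)-Aw\|&\le3\Lambda T_kh_k\,\omega(3\Lambda T_kh_k)+\Lambda h_k\,\nu(\Lambda/T_k)\\
&\le3\Lambda\eta_kh_k.
\end{aligned}\tag{3.5}$$

By (3.2), $\|e_k\|+h_k\le\Lambda h_k$ and $h_k\le\gamma_0M\|e_k\|$. Apply (3.5) with $w=e_k$ and both values of $t$. The terms containing $G(d)$ cancel in $c_k$, and we obtain

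$$\|c_k-Ae_k\|\le9\Lambda\gamma_0M\eta_k\|e_k\|.$$

Next apply (3.5) with $t=T_kh_k$, once with $w=e_k+h_kv/\|v\|$ and once with $w=e_k$. By (2.2),

$$\|\Delta_k(v)-Av\|\le6\Lambda\eta_k\|v\|\qquad\text{for all }v.$$

Let $\varepsilon=\max\{6,9\gamma_0M\}\Lambda\eta_k$. Whenever $\|v-Aa\|\le\varepsilon\|a\|$, we have

$$\|\Delta_k(v)-A^2a\|\le\varepsilon\|v\|+M\varepsilon\|a\|\le(2M+\varepsilon)\varepsilon\|a\|.$$

The choices $(v,a)=(c_k,e_k)$ and $(v,a)=(\Delta_k(s_k),s_k)$ give (3.4). □

We measure the quality of the trial point and of the matrix by

$$\rho_k=\frac{\|e_k+p_k\|}{\|e_k\|},\qquad E(B)=\|AB^{-1}A-I\|.$$

**Lemma 3.3** *Under the hypotheses of Lemma 3.2, the following statements hold for all large $k$.*

*(i) If $\rho_k\le m/(4M)$, then $x_{k+1}=x_k+p_k$. In every case $r_{k+1}\le(4M/m)\rho_kr_k$.*

*(ii) If $\eta_k\le1$, then $\rho_k\le C_2(E(B_k)+\eta_k)$, where $C_2$ depends only on $m$, $M$ and $\gamma_0$.*

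**Proof** (i) If $\rho_k\le m/(4M)$, the trial point is closer to $x^*$ than $x_k$ is. By (3.2) and (2.6),

$$\|g(x_k+p_k)\|\le M\rho_k\|e_k\|\le(2M/m)\rho_kr_k\le r_k/2.$$

So the trial point is accepted, and $r_{k+1}=\|g(x_k+p_k)\|$. For larger $\rho_k$, the asserted inequality follows from $r_{k+1}\le r_k$.

(ii) By (2.3),

$$A(e_k+p_k)=(I-AB_k^{-1}A)Ae_k-(AB_k^{-1}A)A^{-1}[\Delta_k(c_k)-A^2e_k].$$

Hence $m\rho_k\le ME(B_k)+(1+E(B_k))C_1\eta_k/m$ by (3.1) and (3.4). Now use $\eta_k\le1$. □

The next lemma rests on the known representation of the inverse BFGS update by projections; see, for example, [3].

**Lemma 3.4** *Let $A$ be symmetric and nonsingular. There are constants $\bar\varepsilon>0$, $\theta\in(0,1)$ and $C_3$, depending only on $A$, with the following property. Let $B'$ result from a positive definite $B$ by $l\le n$ updates as in Step 5, with pairs $(u_i,y^{(i)})$, $i=1,\dots,l$, such that $\|y^{(i)}-A^2u_i\|\le\varepsilon\le\bar\varepsilon$. Then*

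$$E(B')\le2E(B)+C_3\varepsilon,\qquad\text{and}\qquad E(B')\le\theta E(B)+C_3\varepsilon\quad\text{if }l=n.$$

**Proof** For small $\bar\varepsilon$ we have $u_i^Ty^{(i)}\ge\|Au_i\|^2/2$, so no update is skipped. For $H=B^{-1}$, formula (2.5) reads

$$H_+=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}. \tag{3.6}$$

Let $X_i$ be the matrix $AHA-I$ after $i$ updates, and let $\Pi_i$ be the orthogonal projection onto $(Au_i)^\perp$. If $y^{(i)}=A^2u_i$, then (3.6) gives $X_i=\Pi_iX_{i-1}\Pi_i$. The right-hand side of (3.6) is affine in $H$, with coefficients that are smooth in $y$ near $A^2u_i$. Hence in general

$$X_i=\Pi_iX_{i-1}\Pi_i+R_i,\qquad\|R_i\|\le C\varepsilon(1+\|X_{i-1}\|),$$

where $C$ depends only on $A$. If $nC\bar\varepsilon\le1$, then

$$1+\|X_i\|\le(1+1/n)^n(1+\|X_0\|)\le3(1+\|X_0\|).$$

With $C_3=3nC$, it follows that

$$\|X_l\|\le\|\Pi_l\cdots\Pi_1\|^2\|X_0\|+C_3\varepsilon(1+\|X_0\|).$$

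A vector whose norm is preserved by $\Pi_n\cdots\Pi_1$ is fixed by every factor. It is then orthogonal to the basis $Au_1,\dots,Au_n$, and so it is zero. Thus $\theta_0=\|\Pi_n\cdots\Pi_1\|<1$. It remains to require $C_3\bar\varepsilon\le(1-\theta_0^2)/2$ and to take $\theta=(1+\theta_0^2)/2$. □

Some of the conclusions below use the additional condition

$$\nu(t)=O(t^\beta)\quad\text{as }t\downarrow0,\text{ for some }\beta>0. \tag{3.7}$$

It holds for every $d$ if $G$ is linear, and for almost every $d$ if $G$ is piecewise linear or semialgebraic. We can now prove the main theorem.

**Theorem 3.2** *Let Assumptions A and B hold, and let Algorithm 1 use Rule (C). For every admissible $d$, and hence for almost every unit vector $d$, the following statements hold.*

*(i) We have $x_{k+1}=x_k+p_k$ for all large $k$, $B_k\to A^2$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

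*(ii) If (3.7) also holds, then $\|x_k-x^*\|=O(\exp(-ck^2))$ for some $c>0$.*

**Proof** (i) Theorem 3.1 gives $\ell_k\to\infty$, so $T_k\to\infty$ and $\nu(\Lambda/T_k)\to0$. By (2.6), $h_k\le2\gamma_0r_0\exp(-\ell_k)$. Thus $T_kh_k\to0$, and Assumption B(iii) yields

$$T_k\,\omega(3\Lambda T_kh_k)=O\big(\exp((1+\alpha)\sqrt{\ell_k}-\alpha\ell_k)\big).$$

Consequently, under either update rule,

$$\eta_k\to0,\qquad\text{and}\qquad\eta_k=O\big(\exp(-\beta\sqrt{\ell_k})\big)\ \text{ if (3.7) holds.} \tag{3.8}$$

By Lemmas 3.2 and 3.4, $E(B_{(j+1)n})\le\theta E(B_{jn})+o(1)$ as $j\to\infty$. So $E(B_{jn})\to0$, and the first bound of Lemma 3.4 gives $E(B_k)\to0$. Lemma 3.3 now shows that $\rho_k\to0$ and that the trial point is accepted for all large $k$.

(ii) Apply Lemma 3.4 to the blocks of $n$ updates that begin at multiples of $n$ between iterations $\lfloor k/2\rfloor$ and $k$. At least $k/(2n)-2$ of these blocks are complete. Since $\{E(B_k)\}$ is bounded and $\{\ell_k\}$ is nondecreasing, (3.8) gives

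$$E(B_k)+\eta_k=O\Big(\theta^{k/(2n)}+\exp\big(-\beta\sqrt{\ell_{\lfloor k/2\rfloor}}\big)\Big).$$

By Lemma 3.3, there is $c'>0$ such that for all large $k$,

$$\ell_{k+1}-\ell_k\ge c'\min\{k,\sqrt{\ell_{\lfloor k/2\rfloor}}\}.$$

Summing over $2j\le k<4j$ gives $\ell_{4j}\ge2c'j\min\{j,\sqrt{\ell_j}\}$ for all $j\ge j_0$, where we may assume $\ell_{j_0}>0$. Choose

$$0<b\le\min\{1,\ (c'/8)^2,\ \ell_{j_0}/j_0^2\}.$$

For $j\ge j_0$, the inequality $\ell_j\ge bj^2$ implies $\ell_{4j}\ge2c'\sqrt b\,j^2\ge b(4j)^2$. It therefore holds for every $j=4^ij_0$. By monotonicity, $\ell_k\ge bk^2/16$ for all $k\ge j_0$. Finally, $\|e_k\|\le2r_0\exp(-\ell_k)/m$ for large $k$. □

We next treat updates along the search direction. The proof uses the trace-determinant function of Byrd and Nocedal [2], with an averaging step as in [18].

**Theorem 3.3** *Let Assumptions A and B hold, let $d$ be admissible, and let Algorithm 1 use Rule (S). Then $\|x_k-x^*\|^{1/k}\to0$. If (3.7) also holds, then $x_{k+1}=x_k+p_k$ for all large $k$, and the convergence is Q-superlinear.*

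**Proof** For vectors with $u^Ts>0$, put

$$D(u,s)=\frac{\|u\|^2}{u^Ts}-1-\ln\frac{u^Ts}{\|s\|^2},\qquad\xi=\frac{\|u-s\|}{\|s\|}.$$

Scale so that $\|s\|=1$, and write $u=(1+a)s+v$ with $v\perp s$. Then $\xi^2=a^2+\|v\|^2$ and

$$D(u,s)=\int_0^a\frac{t}{1+t}\,dt+\frac{\|v\|^2}{1+a}.$$

Therefore

$$D(u,s)\ge\frac{\xi^2}{2(1+\xi)},\qquad\text{and}\qquad D(u,s)\le2\xi^2\quad\text{if }\xi\le\tfrac12. \tag{3.9}$$

Put $\tilde B_k=A^{-1}B_kA^{-1}$, $\tilde s_k=As_k$ and $\tilde y_k=A^{-1}y_k$. By (2.3) and (3.4),

$$\|\tilde B_k\tilde s_k+Ae_k\|=O(\eta_k\|e_k\|),\qquad\|\tilde y_k-\tilde s_k\|=O(\eta_k\|\tilde s_k\|). \tag{3.10}$$

Since $\eta_k\to0$, we have $s_k\ne0$ and $y_k^Ts_k>0$ for large $k$. The transformed quantities then satisfy (2.5), and so

$$\operatorname{tr}\tilde B_{k+1}=\operatorname{tr}\tilde B_k-\frac{\|\tilde B_k\tilde s_k\|^2}{\tilde s_k^T\tilde B_k\tilde s_k}+\frac{\|\tilde y_k\|^2}{\tilde y_k^T\tilde s_k},\qquad
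\det\tilde B_{k+1}=\frac{\tilde y_k^T\tilde s_k}{\tilde s_k^T\tilde B_k\tilde s_k}\det\tilde B_k.$$

Let $\psi_k=\operatorname{tr}\tilde B_k-\ln\det\tilde B_k$, which is positive, and let $D_k=D(\tilde B_k\tilde s_k,\tilde s_k)$. The two identities give

$$\psi_{k+1}=\psi_k+D(\tilde y_k,\tilde s_k)-D_k.$$

By (3.9) and (3.10), for a large fixed $K$, a constant $C$ and all $j\ge1$,

$$\sum_{k=K}^{K+j-1}D_k\le\psi_K+C\sum_{k=K}^{K+j-1}\eta_k^2. \tag{3.11}$$

Let $\xi_k=\|\tilde B_k\tilde s_k-\tilde s_k\|/\|\tilde s_k\|$. If $D_k\le1/12$, then (3.9) gives $\xi_k\le1/2$ and $\xi_k^2\le3D_k$. In this case $\|\tilde s_k\|\le2\|\tilde B_k\tilde s_k\|=O(\|e_k\|)$, and

$$\|A(e_k+p_k)\|\le\xi_k\|\tilde s_k\|+\|\tilde B_k\tilde s_k+Ae_k\|.$$

Hence

$$\rho_k^2=O(D_k+\eta_k^2)\qquad\text{whenever }D_k\le1/12. \tag{3.12}$$

Use Lemma 3.3(i) in this case, and $r_{k+1}\le r_k$ when $D_k>1/12$. We obtain $r_{k+1}^2\le C'(D_k+\eta_k^2)r_k^2$ for all $k\ge K$. The arithmetic-geometric mean inequality and (3.11) yield

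$$\Big(\frac{r_{K+j}}{r_K}\Big)^{2/j}\le\frac{C'}j\Big(\psi_K+(C+1)\sum_{k=K}^{K+j-1}\eta_k^2\Big).$$

The right-hand side tends to zero because $\eta_k\to0$. Since $\|e_k\|\le2r_k/m$, this proves the first assertion.

In particular, $\ell_k\ge k$ for large $k$. Under (3.7), the estimate (3.8) then gives $\sum\eta_k^2<\infty$. By (3.11) and (3.12), $D_k\to0$ and $\rho_k\to0$. Lemma 3.3(i) completes the proof. □

Under the hypotheses of [9, Theorem 3.2], Assumption B holds with $G$ linear, so every $d$ is admissible and $\nu=0$. On that class of problems, Algorithm 1 with small $q$ converges globally and Q-superlinearly under either rule and for every $d$.

## 4 Extension

Assumption B(iii) was used only to find a sequence $T_k\to\infty$ for which the second term of $\eta_k$ tends to zero. We now remove this assumption by letting the algorithm search for a suitable $T_k$.

**Assumption B′.** Conditions (i) and (ii) of Assumption B hold.

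For a positive integer $i$, let $\pi(i)$ be one plus the exponent of $2$ in $i$. This gives the sequence $1,2,1,3,1,2,1,4,\dots$, in which the value $j$ occurs among any $2^j$ consecutive terms.

The modified algorithm keeps a separate matrix for each *level* $j\ge1$, initially $B_0$. Each level also has its own position in the cycle $u_1,\dots,u_n$. Start with $i_0=1$. Iteration $k$ is an iteration of Algorithm 1 with Rule (C) at level $j=\pi(i_k)$: it takes $T_k=j$, and it uses and updates only the matrix and position of that level. With $a_0=0$ and $a_k=\ell_k/k$ for $k\ge1$, set

$$i_{k+1}=\begin{cases}i_k&\text{if }\ell_{k+1}-\ell_k\ge a_k+1,\\ i_k+1&\text{otherwise.}\end{cases} \tag{4.1}$$

We call the second case a *switch*. Thus a level is retained while its progress exceeds the average so far by at least one. An iteration still needs at most eight values of $g$. At most $1+\log_2(k+1)$ matrices have been used by iteration $k$.

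Theorem 3.1 and Lemmas 3.1–3.4 remain valid, with $B_k$ denoting the matrix used at iteration $k$.

**Lemma 4.1** *Let Assumptions A and B′ hold, let $d$ be admissible, and suppose that the modified algorithm makes infinitely many switches. For every $R>0$ there are a level $j$ and an index $K\ge1$ such that $\ell_{k+1}-\ell_k\ge R+1$ at every iteration $k\ge K$ of level $j$.*

**Proof** Every level is used infinitely often. Fix $j$, and take upper limits along the iterations of level $j$. Since $h_k\to0$ and $T_k=j$, definition (3.3) and Lemma 3.1 give $\limsup\eta_k\le\nu(\Lambda/j)$.

Let $j$ be so large that $\nu(\Lambda/j)<\min\{1,\bar\varepsilon/C_1\}$. By Lemmas 3.2 and 3.4, the upper limit of $E$ at the ends of the blocks of $n$ updates of this level is at most $C_1C_3\nu(\Lambda/j)/(1-\theta)$. The first bound of Lemma 3.4 and Lemma 3.3(ii) then give

$$\limsup\rho_k\le C\nu(\Lambda/j),$$

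with $C$ independent of $j$. Choose $j$ so that also $(4M/m)C\nu(\Lambda/j)<\exp(-R-1)$, and apply Lemma 3.3(i). □

**Theorem 4.1** *Let Assumptions A and B′ hold. For every admissible $d$, and hence for almost every unit vector $d$, the modified algorithm satisfies*

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0.$$

*In particular, it reaches accuracy $\varepsilon$ with $o(\ln(1/\varepsilon))$ values of $g$ as $\varepsilon\to0$.*

**Proof** It suffices to show that $a_k\to\infty$. We have $(k+1)a_{k+1}=ka_k+\ell_{k+1}-\ell_k$. Therefore

$$a_{k+1}\ge\frac k{k+1}a_k\ \text{ always},\qquad a_{k+1}\ge a_k+\frac1{k+1}\ \text{ if there is no switch}. \tag{4.2}$$

If there are finitely many switches, the claim follows from the divergence of the harmonic series.

Otherwise fix $R>0$, and take $j$ and $K$ from Lemma 4.1. Consider a maximal interval of indices $k\ge K$ on which $a_k\le R$. Once level $j$ is reached in this interval, (4.1) allows no further switch within it. So the interval contains at most $2^j$ switches. By (4.2), a switch at an index $k$ of the interval lowers $a_k$ by at most $R/(k+1)$, and every other iteration raises it by at least $1/(k+1)$. The interval is therefore finite.

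If the interval starts at $k_1>K$, then $a_{k_1-1}>R$, and (4.2) gives $a_{k_1}\ge R-R/k_1$. Throughout the interval we thus have

$$a_k\ge R-\frac{(2^j+1)R}{k_1}.$$

Either there are finitely many such intervals, or their starting indices tend to infinity. In both cases $\liminf a_k\ge R$. Since $R$ was arbitrary, $a_k\to\infty$. □

Directional differentiability cannot simply be deleted from Theorem 4.1. The following standard resisting-oracle construction, in the manner of [12], shows this already for $n=1$.

**Proposition 4.1** *For every deterministic method that uses only values of $g$, there is a function $g:R\to R$, with all difference quotients in $[2/3,2]$, such that the $k$-th evaluation point $(k=0,1,\dots)$ has distance at least $5^{-k}/10$ from the zero of $g$. This function satisfies Assumptions A and B(i).*

**Proof** Let $I_0=[-1/2,1/2]$, and put $g(x)=x$ outside its interior. Suppose that $g$ is defined outside the interior of an interval $I_k$ of length $5^{-k}$, with values $-5^{-k}/2$ and $5^{-k}/2$ at its ends.

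Given the $k$-th evaluation point, let $I_{k+1}$ be the second or the fourth fifth of $I_k$, whichever is farther from that point. Its distance from the point is at least $5^{-k}/10$. Assign the values $\mp5^{-k-1}/2$ to the ends of $I_{k+1}$, and interpolate linearly on the two remaining parts of $I_k$. The slopes there are $2$ and $2/3$, and the requested value is now defined.

The intervals shrink to a point $x^*$, and we set $g(x^*)=0$. The resulting function is continuous and has the stated difference quotients. Like every continuous function on the line, it is a gradient. □

We close with two classes of problems covered by the theorems, and with the limits of the results.

First, let $g$ be semialgebraic and satisfy Assumptions A and B(i). Then Assumptions B(ii) and B(iii) hold automatically [1]. The mapping $G$ is semialgebraic, so it is twice continuously differentiable off a closed null set, and (3.7) holds for almost every $d$. For such $d$, both update rules give Q-superlinear convergence, and Rule (C) gives the rate $\exp(-ck^2)$.

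Second, the equality constrained problems of [9] can be replaced by problems with inequalities. Consider minimizing $\varphi(z)$ subject to $\chi(z)\le0$, with three times continuously differentiable data. Let $g$ be the gradient of the augmented Lagrangian

$$f(z,\lambda)=\varphi(z)+\tfrac12\|\max\{0,\lambda+\chi(z)\}\|^2-\tfrac12\|\lambda\|^2.$$

Then $g(z,\lambda)=(a,b)$ exactly when $(z,\lambda+b)$ is a KKT pair for minimizing $\varphi(z)-a^Tz$ subject to $\chi(z)\le b$. By Robinson's theorem [17], this pair is locally unique and Lipschitz continuous in $(a,b)$ if the active constraint gradients are linearly independent and the strong second order sufficient condition holds. This gives Assumption B(i). Taylor expansion of the data gives B(ii) and B(iii), with $\alpha=1$ and $G$ piecewise linear. Strict complementarity is not needed, although $g$ is not differentiable at the solution when it fails.

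Assumption A is a separate requirement in this example. It holds if $\varphi$ is strongly convex and $\chi$ is affine with linearly independent gradients. In that case $g$ is a locally Lipschitz bijection, hence a homeomorphism by invariance of domain, and its level sets are compact.

Our results assume exact values of $g$. We make no superlinear claim for directions $d$ that are not admissible, although a direction drawn once uniformly at random is admissible with probability one. We also do not recover Theorem 4.1 of [9], which concerns smooth mappings that need not be one-to-one and instead assumes that a particular subsequence of the iterates has a nonsingular accumulation point.
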